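\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZpe}{\ZZ_{p^e}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\softO}{\tilde{O}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Ber}{\mathsf{B}}

\title{Tradeoffs Between Products and Memory in Algebraic Black-Box Computation of Ranks and Local Smith Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
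\maketitle

\begin{abstract}
We prove lower bounds for two problems of black-box linear algebra. The bounds apply to algebraic algorithms that do not depend on the size of the ring. Such an algorithm stores $S$ ring elements, makes $T$ products with an $n\times n$ matrix or its transpose, and may do any amount of further arithmetic.

Consider the Smith form over $\ZZ/p^e\ZZ$, for fixed $e\ge2$ and large $p$, when $k\le n/2$ invariant factors are not units. A Monte Carlo algorithm that is correct whichever quotients its exact divisions by $p$ return needs $T=\Omega(n+nk^2/S)$. This is tight for $e=2$. One that extracts $p$-adic digits, and is correct for every system of digits, needs $T=\Omega(n+nk/\sqrt S)$. We give a Las Vegas algorithm with $T=O(n)$ and $S=O(n+k^2)$. In both classes, then, linearly many products and linear storage suffice exactly when $k=O(\sqrt n)$. For these classes this answers a question of Elsheikh, Giesbrecht, Novocin and Saunders. The bounds do not cover algorithms that read matrix entries or rely on the particular digits $0,\dots,p-1$.

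For the rank, consider Las Vegas algorithms valid over all large prime fields, or over all large finite fields of one characteristic. At nullity $k\le n/2$ the optimal number of products is $\Theta(n+nk^2/S)$. With linear storage, a certified rank can thus cost $\Omega(n^2)$ products, while a Monte Carlo rank costs $O(n)$.

We also settle the same authors' conjecture on $p$-adic carries for odd $p$. The conjectured rank bound always holds, and it is attained exactly when $p$ is a regular prime.
\end{abstract}

\section{Introduction}

We study how much memory is needed to compute a rank or a local Smith form when the matrix is available only through matrix-vector products. Local Smith forms are a main step in computing the homology of large simplicial complexes \citep{DSV01}, where the matrices are sparse and cannot be stored densely.

The standard for black-box algorithms was set by \citet{Wie86}: a linear number of products, and storage for a few vectors. Over a large field the rank can be computed at this cost by a Monte Carlo algorithm \citep{KS91}. \citet{EGNS12} asked whether the Smith form over a local ring can be computed at this cost too. They succeeded for $\F[z]/(f^e)$, with $f$ and $e$ fixed, by reducing the problem to ranks over $\F$. Over $\ZZ/p^e\ZZ$ their algorithm needs about $nk$ products and $nk$ storage when there are $k$ nontrivial invariant factors, and they left open whether the dependence on $k$ can be removed. \citet{Gie26} recently gave an algorithm for sparse matrices modulo $p^2$ that is faster than matrix multiplication. It works with large blocks of vectors.

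A similar gap exists over fields. The Monte Carlo rank algorithm can return a wrong answer. \citet{SSV04} certify the rank at essentially the same cost in characteristic zero, using positivity. Over finite fields the rank can be certified by a nullspace basis, at higher cost \citep{EGGSV07}.

We show that for algebraic algorithms both gaps are real. Since $n$ products reveal the whole matrix, any larger lower bound has to use the limit on memory.

Recall that every $A\in(\ZZ/p^e\ZZ)^{n\times n}$ is equivalent, under invertible row and column operations, to a unique matrix
\[
\diag(\underbrace{1,\dots,1}_{r_0},\underbrace{p,\dots,p}_{r_1},\dots,\underbrace{p^{e-1},\dots,p^{e-1}}_{r_{e-1}},0,\dots,0).
\]
This is its \emph{Smith form}, and the diagonal entries are its \emph{invariant factors}. We write $k=n-r_0$ for the number that are not units. Over a field, $k$ is the nullity.

\medskip\noindent\textbf{Our Contribution.}
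We consider programs that use ring operations, tests, random choices and at most $T$ products, with $S$ registers. For a given $n$ and $e$ the program is the same for all the rings considered. Let $1\le k\le n/2$.

A Las Vegas rank program that is valid over all large prime fields, or over all large finite fields of one characteristic, has $T=\Omega(n+nk^2/S)$ (Theorem~\ref{thm:rank}).

Over $\ZZ/p^e\ZZ$, with $e\ge2$ fixed and $p$ large, the same bound holds even for \emph{Monte Carlo} Smith form programs, provided they accept any quotient when dividing by $p$ (Theorem~\ref{thm:smith}). The integer algorithms of \citet{EGNS12} and \citet{Gie26} are of this kind. If a program may also extract digits, and must work for every system of digits, we obtain $T=\Omega(n+nk/\sqrt S)$.

For large fields and large $p$ we match the first bound for the rank and for $e=2$. For every fixed $e$ we give a Las Vegas Smith form algorithm with $O(n)$ products and $O(n+k^2)$ storage (Theorem~\ref{thm:upper}). It uses products with the transpose, and saves a factor of $k$ in products over \citet{EGNS12}. In these models the threshold for Wiedemann's cost is therefore $k=\Theta(\sqrt n)$.

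We do not obtain a lower bound for unrestricted algorithms. Our bounds say nothing about a fixed small ring, or about algorithms that read the entries of a sparse matrix or exploit ordinary integer digits. The sparse solver of \citet{Kel26} shows that working with the integers themselves can be powerful. About ordinary digits we prove a different result: we find the rank of the first carry matrix, which settles a conjecture of \citet{EGNS12} for odd $p$ (Theorem~\ref{thm:carry}).

The key idea of the lower bounds is that matrices of nullity $k$ are defined by $k^2$ independent equations, while $n/4$ products, started from $S$ stored values, can verify only $3S$ of them. Cutting a computation into stages goes back to \citet{BC82} and was applied to matrices by \citet{Abr91}. Those arguments need problems with many outputs. For decision problems, the tradeoffs of \citet{BSSV03} allow arbitrary computation but are only slightly superlinear. Counting tests by codimension is classical \citep{BCS97}. That little memory yields few null vectors is also the theme of the optimization lower bounds of \citet{MSSV22}. We know of no earlier superlinear bound on the number of products for either of our problems.

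\medskip\noindent\textbf{Notation.}
We write $\ZZpe$ for $\ZZ/p^e\ZZ$, and $\F$ for a field. The exponent $e$ is a constant in asymptotic statements, and $\softO$ hides logarithmic factors. A Monte Carlo program is right with probability at least $2/3$. A Las Vegas program is never wrong, and reports failure with probability at most $1/2$. We use the Schwartz--Zippel lemma: a nonzero polynomial of degree $d$ over a field with $q$ elements vanishes at a uniformly random point with probability at most $d/q$.

\medskip\noindent\textbf{Roadmap.}
Section~\ref{sec:rank} defines the model, proves the main estimate, and applies it to the rank. Section~\ref{sec:smith} gives the lower bound over $\ZZpe$, then the algorithms, and then the result on carries. Section~\ref{sec:conclusion} lists what remains open.

\section{Rank over $\F$}\label{sec:rank}

\subsection{Black-box programs}

\begin{definition}\label{def:program}
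A \emph{program} for $n\times n$ matrices is a finite tree of instructions. It acts on $S$ registers, initially zero, which hold elements of a finite field or of $\ZZpe$. An instruction may
\begin{enumerate}
\item load $0$, $1$ or a uniformly random element, or copy a register;
\item add, subtract or multiply two registers, or invert one that has been tested and found to be a unit;
\item branch on whether a register is zero, on whether it is a unit, or on a fair coin;
\item compute a \emph{product} $Av$ or $A^{\mathsf T}v$, where $v$ and the result each occupy $n$ registers.
\end{enumerate}
Each leaf is labelled with an output or with ``fail''. We write $T$ for the largest number of products on a path.
\end{definition}

Only products and registers are counted. The position in the tree is free, so a program has unlimited Boolean memory.

\subsection{Identities at a generic singular matrix}\label{sec:identities}

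Fix any field $\F$, let $1\le k\le n/2$, and put $r=n-k$. Let $A_{11}$, $A_{12}$, $A_{21}$ be matrices of indeterminates of sizes $r\times r$, $r\times k$, $k\times r$. Let $\K$ be the field they generate over $\F$. Then
\begin{equation}\label{eq:generic}
A_0=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{21}A_{11}^{-1}A_{12}\end{pmatrix}\in\K^{n\times n}
\end{equation}
is the generic matrix of rank $r$.

Let $X$ be an $n\times n$ matrix of indeterminates, and let $\OO\subset\F(X)$ be the ring of rational functions that are defined at $A_0$. For $f\in\OO$ put $\bar f=f(A_0)\in\K$. We call $f$ an \emph{identity} if $\bar f=0$.

Take as coordinates the blocks $X_{11},X_{12},X_{21}$ and the Schur complement $X_{22}-X_{21}X_{11}^{-1}X_{12}$. They exhibit $\OO$ as a polynomial ring over $\K$ in $k^2$ variables, localized at the origin. So $\OO$ is a Noetherian local ring of dimension $k^2$. Its maximal ideal $\mm$ consists of the identities and is generated by the entries of the Schur complement.

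\begin{definition}
A \emph{stage} with $s$ inputs and $b$ products is a finite sequence of elements of $\OO$. It begins with $s$ arbitrary elements. It continues with constants from $\F$, with sums, differences and products of earlier terms, with inverses of earlier terms that are units, and at most $b$ times with the entries of $Xv$ or $X^{\mathsf T}v$ for a vector $v$ of earlier terms.
\end{definition}

Call $v$ a right or left \emph{query}, and $Xv$ or $X^{\mathsf T}v$ its \emph{answer}. A query $v$ is \emph{new} if $\bar v$ is outside the $\K$-span of the earlier barred queries on the same side. Let $V,W\subseteq\K^n$ be the spans of all barred right and left queries.

Form a list $z$ as follows. Start with the $s$ inputs. For each new query, suppose there are $j$ earlier new queries on the other side. Choose $j$ positions on which those barred queries have a nonzero $j\times j$ minor, and append the entries of the answer in the other $n-j$ positions. The list has $s+h$ elements, where
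\[
h=n\dim V+n\dim W-\dim V\dim W .
\]
Let $\tau$ be the transcendence degree of $\F(\bar z)$ over $\F$.

\begin{lemma}\label{lem:ideal}
Every term $f$ of the stage has $\bar f\in\F(\bar z)$. The terms that are identities lie in an ideal generated by $s+h-\tau$ identities.
\end{lemma}

\begin{proof}
Let $\mathfrak q\subset\F[Z_1,\dots,Z_{s+h}]$ be the prime ideal of relations among the $\bar z_i$. The ring $\F[Z]_{\mathfrak q}$ is regular local of dimension $s+h-\tau$, so its maximal ideal has that many generators. Substituting $z$ for $Z$ maps this ring into $\OO$. Let $J\subseteq\mm$ be the ideal generated by the images of the generators. The image of $\F[Z]_{\mathfrak q}$ in $\OO/J$ is a field $\K'$, which evaluation at $A_0$ maps isomorphically onto $\F(\bar z)$.

We claim that every term of the stage lies in $\K'$ modulo $J$. Use induction along the stage. The claim is clear for inputs, constants and arithmetic. Consider a right query $v$; left queries are symmetric.

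Suppose $v$ is not new. Linear dependence is unaffected by the field embedding $\K'\to\K$. So modulo $J$ the vector $v$ is a $\K'$-linear combination of earlier right queries, and $Xv$ is the same combination of their answers.

Suppose $v$ is new. Then $n-j$ entries of $Xv$ belong to $z$. The $j$ earlier new left queries $y$ give equations $y^{\mathsf T}(Xv)=(X^{\mathsf T}y)^{\mathsf T}v$. These determine the other $j$ entries over $\K'$. This proves the claim.

An element of $\K'$ that vanishes at $A_0$ is zero. So every identity in the stage lies in $J$.
\end{proof}

\begin{lemma}\label{lem:count}
If $b\le n/4$, then $s+h-\tau\le3s$.
\end{lemma}

\begin{proof}
Put $a=\dim(V\cap\ker A_0)$ and $a'=\dim(W\cap\ker A_0^{\mathsf T})$. We bound $\tau$ on both sides.

For the upper bound, adjoin the barred terms of the stage in order. The inputs contribute at most $s$ to the transcendence degree. By Lemma~\ref{lem:ideal}, applied to initial segments, the only other contributions come from new queries. A new right query $v$, preceded by $i$ new right queries and $j$ new left queries, contributes at most $n-j$. For exactly $a$ of these queries, $A_0\bar v$ is a linear combination of the $i$ earlier barred answers. The contribution is then at most $i$, which is smaller by $n-i-j\ge n-b$. The same holds on the left. Hence
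\begin{equation}\label{eq:upper}
\tau\le s+h-(a+a')(n-b).
\end{equation}

For the lower bound, let $y\otimes x$ denote the linear form $E\mapsto y^{\mathsf T}Ex$ on $\K^{n\times n}$. Put
\[
N=\ker A_0^{\mathsf T}\otimes\ker A_0,\qquad \Lambda=\K^n\otimes V+W\otimes\K^n .
\]
These spaces have dimensions $k^2$ and $h$. Their intersection is the kernel of the map $N\to(\K^n/W)\otimes(\K^n/V)$, so
\[
\dim(N\cap\Lambda)=k^2-(k-a)(k-a')\le k(a+a').
\]

The derivations $\partial$ of $\K$ over $\F$ form a space of dimension $n^2-k^2$, and each is determined by $E=\partial A_0$. Differentiating $A_0x=0$ shows that $N$ annihilates $E$. If $\partial\bar z=0$, then $\partial$ kills all barred queries and answers, so $\Lambda$ annihilates $E$ too. The derivations with $\partial\bar z=0$ therefore form a space of dimension at most $n^2-\dim(N+\Lambda)$. So the Jacobian of $\bar z$ has rank at least $h-\dim(N\cap\Lambda)$. In every characteristic, rational functions with linearly independent gradients are algebraically independent. Hence
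\begin{equation}\label{eq:lower}
\tau\ge h-k(a+a').
\end{equation}

Together, \eqref{eq:upper} and \eqref{eq:lower} give $(a+a')(n-k-b)\le s$, so $a+a'\le4s/n$. Using \eqref{eq:lower} again, $s+h-\tau\le s+k(a+a')\le3s$.
\end{proof}

\begin{corollary}\label{cor:stage}
The identities occurring in a stage with $s$ inputs and at most $n/4$ products lie in an ideal generated by at most $3s$ identities.
\end{corollary}

\subsection{Lower bound for a certified rank}

\begin{theorem}\label{thm:rank}
Let $n\ge4$ and $1\le k\le n/2$. Consider either all sufficiently large prime fields, or all sufficiently large finite fields of one characteristic. Suppose that over each of these fields the same program never outputs a wrong rank, and gives an output with probability at least $1/2$ on every matrix of nullity $k$. Then
\[
T>\Big\lfloor\frac n4\Big\rfloor\Big\lceil\frac{k^2}{3S}\Big\rceil .
\]
\end{theorem}

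\begin{proof}
Let $\F_0$ be $\QQ$ in the first case and the prime field in the second. Let $\F=\F_0(\rho_1,\rho_2,\dots)$, with one indeterminate for each random element that may be drawn.

Fix the coin tosses and run the program over $\K$ on $A_0$, using the $\rho_i$ as random elements. This determines a path. Only finitely many nonzero rational functions are tested along it. So by Schwartz--Zippel, a random specialization of all the indeterminates in a large field of the family follows the same path with probability $1-o(1)$. There are finitely many paths. Hence some choice of coin tosses leads to the output $r$. Fix that choice.

Execute the instructions of this path on $X$. The registers then hold elements of $\OO$. The values that were found to be zero at $A_0$ are identities, and those found to be nonzero are units.

Put $L=\lceil k^2/(3S)\rceil$ and suppose $T\le\lfloor n/4\rfloor L$. Cut the path into $L$ stages with at most $n/4$ products each. The first stage has no inputs. Each later stage has the $S$ register contents as inputs. By Corollary~\ref{cor:stage}, all the tested identities lie in an ideal generated by at most $3S(L-1)<k^2$ elements of $\mm$. Since $\dim\OO=k^2$, Krull's height theorem gives a prime ideal $\mathfrak P\subsetneq\mm$ that contains them all.

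Let $A'$ be the image of $X$ in the fraction field of $\OO/\mathfrak P$. Every test has the same outcome on $A'$ as on $A_0$, so the program outputs $r$ on $A'$. But $\mathfrak P\ne\mm$, so the Schur complement of $A'$ is nonzero, and $\rank A'>r$.

It remains to move this error to a field of the family. Take the ring generated by the entries of $A'$, the $\rho_i$ in use, the inverses of the nonzero tested values, and the inverse of a nonzero minor of $A'$ of order $r+1$. This is a finitely generated domain. In positive characteristic it maps to a finite field, hence to arbitrarily large ones. In characteristic zero it maps to a number field, hence to $\ZZ_p$ for all but finitely many of the primes $p$ that split completely in that field. There are infinitely many such primes. In either case the program outputs a wrong rank with positive probability over some field of the family, a contradiction.
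\end{proof}

For $k=\lfloor n/2\rfloor$ the theorem says $TS=\Omega(n^3)$. It includes deterministic programs. It also applies to Las Vegas programs for the Smith form over $\F[z]/(z^e)$ that compute in $\F$, since the Smith form of a constant matrix gives its rank.

\section{Smith form over $\ZZpe$}\label{sec:smith}

Let $e\ge2$. We show that the $k^2$ equations now obstruct even Monte Carlo programs. To see why, change $A$ to $A+p^{e-1}E$. As $(p^{e-1})^2=0$, each computed value changes by $p^{e-1}$ times its derivative in the direction $E$. A program can detect this change only in a value that vanishes modulo $p$, or in two values that agree modulo $p$. Those are identities. If the program meets too few of them, some $E$ changes the Smith form and goes unnoticed.

\subsection{Division and digits}

Programs over $\ZZpe$ may load the constant $p$, and have one more instruction.

\begin{definition}
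A \emph{program with division} may, after finding that a register $y$ is not a unit, obtain some $x$ with $px=y$. Its success probability must hold however these quotients are chosen.

A \emph{digit system} is a set $\mathcal D\subset\ZZpe$ that contains $0$ and $1$ and has one element in each class modulo $p$. Every $y$ is uniquely $\sum_{i<e}\sigma_ip^i$ with $\sigma_i\in\mathcal D$. A \emph{program with digits} may obtain any $\sigma_i$ from $y$. Its success probability must hold for every digit system, which stays fixed during the run.
\end{definition}

Digits can simulate division. They correspond to the quotient and remainder operations, relative to a prescribed set of residues, that are used in algorithms over principal ideal rings \citep{Sto00}. Both models can compute modulo $p$, by using the unit test in place of the zero test.

\subsection{The generic run}

Let $\F=\QQ(B,\rho,\lambda)$. Here $B$ is a $k\times k$ matrix of indeterminates, and $\rho$ and $\lambda$ are sufficiently long lists of indeterminates. Define $A_0$, $\K$ and $\OO$ over $\F$ as in Section~\ref{sec:identities}.

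Fix the coin tosses. In the \emph{generic run}, registers hold elements $y=y_0+y_1\eps+\dots+y_{e-1}\eps^{e-1}$ of $\OO[\eps]/(\eps^e)$. The constant $p$ is read as $\eps$, random elements are taken from $\rho$, and the input is $X+\eps^{e-1}\diag(0,B)$. Tests are decided by the value $\bar y\in\K[\eps]/(\eps^e)$ at $A_0$. Division of $y$ returns
\[
y_1+y_2\eps+\dots+y_{e-1}\eps^{e-2}+\lambda'\eps^{e-1},
\]
where $\lambda'$ is an unused indeterminate from $\lambda$.

For digits, define for $c\in\OO$
\[
\sigma(c)=c+\lambda_{\bar c,1}\,\eps+\dots+\lambda_{\bar c,e-1}\,\eps^{e-1}.
\]
The coefficients $\lambda_{\bar c,i}$ depend only on $\bar c$. They are zero if $\bar c\in\{0,1\}$, and otherwise they are unused indeterminates, assigned when $\bar c$ first occurs. The digits of $y$ are $\sigma(c_0),\dots,\sigma(c_{e-1})$, where
\begin{equation}\label{eq:digits}
c_i=y_i-\sum_{j<i}\lambda_{\bar c_j,\,i-j}.
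\end{equation}
Thus $y=\sum_i\sigma(c_i)\eps^i$. We call $0$, $1$ and all the $c_i$ arising in the run its \emph{digit values}.

The \emph{guards} of the run are the following nonzero elements of $\K$:
\begin{itemize}
\item $\det A_{11}$;
\item the lowest nonzero coefficient of $\bar y$, for each tested $y$ with $\bar y\ne0$;
\item each nonzero difference $\bar c-\bar c'$ of digit values.
\end{itemize}
Let $\Gamma\subset\K$ be generated over $\ZZ$ by all the indeterminates and the inverses of the guards. Each guard is computed using only inverses of earlier guards. So $\Gamma$ is obtained from the polynomial ring by inverting one nonzero integer polynomial $H$. All barred register values have coefficients in $\Gamma$.

We use two distributions of inputs. In both, $A_{11},A_{12},A_{21}$ are uniformly random over $\ZZpe$, with $A_{11}$ invertible, and
\[
A=A_0+p^{e-1}\diag(0,B).
\]
In $\mathcal A_1$ the matrix $B$ is uniformly random. In $\mathcal A_0$ it is $B'B''$, for uniformly random matrices of sizes $k\times(k-1)$ and $(k-1)\times k$.

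The matrix $A$ is equivalent to $\diag(I_r,p^{e-1}B)$, so it has exactly $r$ unit invariant factors. Under $\mathcal A_0$ it always has a zero invariant factor. Under $\mathcal A_1$ it has none, with probability $1-o(1)$ as $p\to\infty$.

\begin{lemma}\label{lem:specialize}
Let each division return a uniformly random quotient, or let the digit system be uniformly random. As $p\to\infty$, the run on an input from $\mathcal A_1$ follows the path of the generic run with probability $1-o(1)$. The same holds for $\mathcal A_0$, provided $H$ stays nonzero under the substitution $B=B'B''$.
\end{lemma}

\begin{proof}
Specialize $A_{11},A_{12},A_{21},B$ according to the input distribution, and $\rho,\lambda$ uniformly in $\ZZpe$. By Schwartz--Zippel, $H$ becomes a unit with probability $1-o(1)$. In that case the specialization extends to a homomorphism $\Gamma[\eps]/(\eps^e)\to\ZZpe$ with $\eps\mapsto p$. All guards map to units, so each test keeps its outcome.

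The unused $\lambda'$ in a division makes the quotient uniform among the valid ones. Distinct barred digit values have distinct residues modulo $p$. The $\lambda_{\bar c,i}$ make the representative of each newly met class uniform and independent of the past. This is a random digit system, sampled as it is needed. So the specialized run can be coupled with the real run to agree whenever $H$ is a unit.
\end{proof}

\subsection{Lower bound for the Smith form}

The \emph{exposed identities} of a generic run are the $y_0$ for which $y$ is a register value with $\bar y_0=0$. For a program with digits, they also include the differences $c-c'$ of digit values with $\bar c=\bar c'$.

\begin{lemma}\label{lem:hide}
Suppose the exposed identities lie in an ideal generated by fewer than $k^2/2$ identities. Then $H$ stays nonzero under the substitution $B=B'B''$.
\end{lemma}

\begin{proof}
Let $\Omega$ be an algebraic closure of $\K$. For $Z\in\Omega^{k\times k}$, put $E=\diag(0,Z)$, and let $\dot f\in\Omega$ be the derivative of $f\in\OO$ at $A_0$ in the direction $E$. If $g$ is an identity, then the derivative of $fg$ is $\bar f\dot g$. So the $Z$ for which every exposed identity has derivative zero form a space $\mathcal E$ of dimension greater than $k^2/2$.

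The bilinear form $\tr(YY')$ is nondegenerate, so it cannot vanish on all of $B^{-1}\mathcal E$. Hence some $Y\in B^{-1}\mathcal E$ has $\tr(Y^2)\ne0$, and thus has an eigenvalue $\mu\ne0$. (This is a weak form of a theorem of \citet{Ger58}.) Fix $Z=-BY/\mu\in\mathcal E$. Then $B+Z$ is singular.

Define a homomorphism $\phi$ from the polynomial ring to $\Omega$ by $B\mapsto B+Z$ and
\[
\lambda'\mapsto\lambda'+\dot y_1\ \text{ for the division of $y$},\qquad
\lambda_{\bar c,e-1}\mapsto\lambda_{\bar c,e-1}+\dot c .
\]
All other indeterminates are fixed. The last rule is well defined: by the choice of $Z$, the derivative $\dot c$ of a digit value depends only on $\bar c$, and is zero if $\bar c\in\{0,1\}$.

We show by induction along the run that $\phi$ fixes each guard, and so extends to its inverse, and that every register value satisfies
\begin{equation}\label{eq:shift}
\phi(\bar y)=\bar y+\dot y_0\,\eps^{e-1}.
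\end{equation}
The guard $\det A_{11}$ is fixed, and \eqref{eq:shift} holds for constants and random elements. Arithmetic preserves \eqref{eq:shift}, by the rules of differentiation and $\eps^{2(e-1)}=0$.

For a product $w$ with query $v$, write $A=A_0+\eps^{e-1}\diag(0,B)$. Then
\[
\phi(\bar w)=(A+\eps^{e-1}E)(\bar v+\dot v_0\eps^{e-1})=\bar w+(E\bar v_0+A_0\dot v_0)\eps^{e-1},
\]
and the last bracket is $\dot w_0$. The transpose is treated in the same way.

If $\bar y_0=0$, then $y_0$ is exposed, so $\dot y_0=0$ and $\phi$ fixes $\bar y$. If $\bar y_0\ne0$, then $\phi$ fixes $\bar y_0$. In both cases the guard of a test is fixed. In a division $\phi$ fixes $\bar y$, and the rule for $\lambda'$ gives \eqref{eq:shift} for the quotient.

In a digit instruction, \eqref{eq:digits} shows that $\phi$ fixes $\bar c_i$ for $i<e-1$. It also fixes $\bar c_{e-1}$, because $\bar y_{e-1}$ and $\lambda_{\bar c_0,e-1}$ both increase by $\dot y_0=\dot c_0$. So the new guards are fixed, and each $\sigma(c_i)$ satisfies \eqref{eq:shift}. This completes the induction.

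Thus $\phi$ extends to $\Gamma$, and $\phi(H)\ne0$. Since $\phi(B)$ is singular, it factors as $B'B''$ over $\Omega$. So the substituted polynomial takes a nonzero value.
\end{proof}

\begin{theorem}\label{thm:smith}
Let $e\ge2$, $n\ge8e$ and $1\le k\le n/2$. Suppose that, for infinitely many primes $p$, the same program computes the Smith form over $\ZZpe$ with probability at least $2/3$ on every matrix with exactly $n-k$ unit invariant factors. Then
\begin{align*}
T&>\Big\lfloor\frac n{8e}\Big\rfloor\Big\lceil\frac{k^2}{6eS}\Big\rceil&&\text{for a program with division,}\\
T&>\Big\lfloor\frac n{8e}\Big\rfloor\Big\lceil\frac{k}{\sqrt{6eS}}\Big\rceil&&\text{for a program with digits.}
\end{align*}
\end{theorem}

\begin{proof}
Let $L$ be the ceiling in the bound concerned, and suppose $T\le\lfloor n/(8e)\rfloor L$. Fix the coin tosses. Cut the generic run into $L$ pieces, each with at most $n/(8e)$ products.

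Written out coefficient by coefficient, each piece is a stage over $\F$. Indeed, $B$, $\rho$ and $\lambda$ are constants, and one product over the ring takes $e$ products with $X$ or $X^{\mathsf T}$. So each stage has at most $n/8$ products. The first has no inputs, and the others have $eS$.

With division, each exposed identity occurs in one stage. By Corollary~\ref{cor:stage}, they all lie in an ideal generated by at most $3eS(L-1)<k^2/2$ identities.

With digits, an exposed identity may be a difference of terms from two stages. Concatenate each pair of stages and append these differences. The result is a stage with at most $n/4$ products. It has $eS$ inputs if the first stage is in the pair, and $2eS$ otherwise. (If $L=1$, use the single stage.) By Corollary~\ref{cor:stage}, the number of generators needed is at most
\[
3eS(L-1)+6eS\binom{L-1}2=3eS(L-1)^2<k^2/2 .
\]

In both cases Lemma~\ref{lem:hide} applies, for every choice of coin tosses. By Lemma~\ref{lem:specialize}, the output distributions under $\mathcal A_0$ and $\mathcal A_1$ then differ by $o(1)$ as $p\to\infty$. Under $\mathcal A_0$, the output has a zero invariant factor with probability at least $2/3$. Under $\mathcal A_1$, it has one with probability at most $1/3+o(1)$. This is a contradiction.
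\end{proof}

The same bounds hold for deciding whether a linear system over $\ZZpe$ is solvable. For a random vector $c$, the system $Ax=p^{e-1}c$ is almost always solvable under $\mathcal A_1$, and almost never under $\mathcal A_0$.

The proof also works for $\ZZ_p[z]/(z^e)$, with $z$ in place of $p$. The polynomial algorithm of \citet{EGNS12} escapes it by using one special digit system, the constants, which is closed under addition. The ring $\ZZpe$ has no such digit system.

\subsection{Algorithm for the Smith Normal Form}\label{sec:algorithm}

We now show that $k^2$ is the right quantity. Here $e=1$ is allowed, in which case any finite field may replace $\ZZ_p$. We use two results of \citet{KS91} about a matrix $A$ of order $n$ and rank $r$ over a field with $q$ elements. Each fails with probability $O(n^2/q)$.
\begin{itemize}
\item If $U_1$ and $U_2$ are random unit upper and lower triangular Toeplitz matrices, then the leading principal minors of $U_1AU_2$ of orders $1,\dots,r$ are nonzero.
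\item The rank can be computed with $O(n)$ products, $O(n)$ storage and $\softO(n^2)$ other operations.
\end{itemize}

Like \citet{Gie26}, we work with a Schur complement. We obtain many of its columns from one Lanczos run, as in methods for several right-hand sides \citep{Saa87}, but we never store the solution vectors. The next lemma is of a standard kind \citep{Wie86,EK97}.

\begin{lemma}\label{lem:hankel}
Let $M_0$ be a square matrix of rank $r$ over a field, whose leading principal minors of orders $1,\dots,r$ are nonzero. Let $D$ be diagonal and $M=DM_0$. For $j\le r$, the determinant $H_j=\det(u^{\mathsf T}M^{i+l+1}v)_{0\le i,l<j}$ is a nonzero polynomial in the entries of $u$, $v$ and $D$.
\end{lemma}

\begin{proof}
Take $D=\diag(t,t^2,\dots)$. For $i\le r$, the sum of the principal minors of $M$ of order $i$ has $t$-adic order $i(i+1)/2$. For $i>r$ it is zero. By the Newton polygon, $M$ has $r$ simple nonzero eigenvalues. Choose $j$ of them, and let $u$ and $v$ be the sums of their left and right eigenvectors, normalized to be dual. Then $H_j$ is the product of these eigenvalues times the square of their Vandermonde determinant.
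\end{proof}

\begin{algorithm}\label{alg:schur}
Smith form by an accumulated Schur complement.\\
Input: black-boxes for $A\in\ZZpe^{n\times n}$ and $A^{\mathsf T}$.\\
Output: the Smith form of $A$, or ``fail''.
\begin{enumerate}
\item Compute $r=\rank(A\bmod p)$ by the Monte Carlo method. Put $k=n-r$.
\item Choose random Toeplitz matrices $U_1,U_2$ as above. Partition $\Ah=U_1AU_2$ into blocks $\Ah_{ij}$, with $\Ah_{11}$ of order $r$. Choose a random diagonal $D$ and random vectors $x_0,y_0$, all of order $r$. Put $M=D\Ah_{11}$.
\item Put $C=I_k$ and $G=\Ah_{22}C$.
\item For $j=0,\dots,r-1$, compute $d_j=y_j^{\mathsf T}Mx_j$ and fail if it is not a unit. Otherwise put $\alpha_j=(M^{\mathsf T}y_j)^{\mathsf T}(Mx_j)/d_j$ and
\begin{align*}
G&\leftarrow G-d_j^{-1}(\Ah_{21}x_j)\big((\Ah_{12}^{\mathsf T}Dy_j)^{\mathsf T}C\big),\\
x_{j+1}&=Mx_j-\alpha_jx_j-(d_j/d_{j-1})x_{j-1},\\
y_{j+1}&=M^{\mathsf T}y_j-\alpha_jy_j-(d_j/d_{j-1})y_{j-1}.
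\end{align*}
The last terms are omitted for $j=0$.
\item Compute the Smith form of $G$ by elimination. Return it, preceded by $r$ ones.
\end{enumerate}
\end{algorithm}

Step 4 is the three-term recurrence for the monic orthogonal polynomials $f_j$ of the form $\langle f,g\rangle=y_0^{\mathsf T}f(M)Mg(M)x_0$, with $x_j=f_j(M)x_0$ and $y_j=f_j(M^{\mathsf T})y_0$. It is valid over any commutative ring as long as the $d_j$ are units. It gives $y_i^{\mathsf T}Mx_j=0$ for $i\ne j$, and $d_0\cdots d_{j-1}=H_j$ with $u=y_0$ and $v=x_0$. Each $H_j$ has degree $O(n^2)$. So by Lemma~\ref{lem:hankel} the algorithm fails with probability $O(n^3/p)$.

Suppose it does not fail. Then $M$ is invertible and $M^{-1}=\sum_jd_j^{-1}x_jy_j^{\mathsf T}$. Since $\Ah_{11}^{-1}=M^{-1}D$, step 4 ends with
\[
G=\Sigma C,\qquad\text{where }\ \Sigma=\Ah_{22}-\Ah_{21}\Ah_{11}^{-1}\Ah_{12}.
\]
Moreover $A$ is equivalent to $\diag(I_r,\Sigma)$. This holds even if step 1 was wrong.

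Steps 3 and 4 work for any $C$ of size $k\times s$ with $s\le k$. Call them a \emph{pass}. One product with $\Ah$ gives both $Mx_j$ and $\Ah_{21}x_j$. One with $\Ah^{\mathsf T}$ gives both $M^{\mathsf T}y_j$ and $\Ah_{12}^{\mathsf T}Dy_j$. So a pass takes $2r+s\le2n$ products, $O(n+ks)$ registers and $\softO(n^2)+O(nks)$ other operations.

\begin{theorem}\label{thm:upper}
Let the residue field have at least $cn^3$ elements, for a suitable constant $c$. Suppose at most $k$ invariant factors of $A$ are not units, and let $S\ge n$.
\begin{enumerate}
\item[(i)] For every fixed $e$, Algorithm~\ref{alg:schur} is a Las Vegas program with division for the Smith form. It uses $O(n)$ products, $O(n+k^2)$ registers and $\softO(n^2)+O(nk^2)$ other operations.
\item[(ii)] Over a field, a Las Vegas program computes the rank with $O(n+nk^2/S)$ products and $O(S)$ registers.
\item[(iii)] For $e=2$, a Monte Carlo program with division computes the Smith form with $O(n+nk^2/S)$ products and $O(S)$ registers.
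\end{enumerate}
\end{theorem}

\begin{proof}
Each program fails if step 1 reports a nullity above the given bound. From now on $k=n-r$. Part (i) follows from the discussion above; elimination takes $O(k^3)$ operations and accepts any quotients. For (ii) and (iii) we may assume $k\ge1$. Put $s=\min(k,\lfloor S/k\rfloor)$ and $m=\lceil k/s\rceil=O(1+k^2/S)$.

For (ii), use $m$ passes to compute $\Sigma$, $s$ columns at a time, discarding each batch after inspection. Output $r$ if $\Sigma=0$, and fail otherwise.

For (iii), if $r$ is correct then $\Sigma=p\beta$, and we need the rank $r_1$ of $\beta$ over $\ZZ_p$. A pass followed by division applies $\beta$ to $s$ vectors. Precondition $\beta$ by random Toeplitz matrices and a random diagonal matrix, obtaining $\beta'$. Choose random $k\times s$ matrices $C_1,C_2$. With $2m-1$ passes compute the blocks $h_i=C_1^{\mathsf T}\beta'^{\,i}C_2$ for $1\le i<2m$. They occupy $O(ms^2)=O(S)$ registers.

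The block Hankel matrix $(h_{i+j+1})_{0\le i,j<m}$ has rank at most $r_1$. Following \citet{Kal95}, specialize the columns of $C_2$ to $\beta'^{\,lm}v$ and those of $C_1$ to $(\beta'^{\mathsf T})^{lm}u$, for $0\le l<s$. After a permutation, this gives the scalar Hankel matrix of Lemma~\ref{lem:hankel} of order $ms\ge k$. So some minor of order $r_1$ is a nonzero polynomial, and the rank equals $r_1$ except with probability $O(k^3/p)$. The stored blocks provide a black-box for this matrix. Its rank is found with $O(k)$ more registers and no further product with $A$.
\end{proof}

If $A$ has many zero invariant factors, the Monte Carlo dimension reduction of \citet{EGNS12} can be applied first, so that $k$ counts essentially only the factors other than $0$ and $1$. Combining Theorems~\ref{thm:smith} and~\ref{thm:upper} gives the threshold.

\begin{corollary}
Fix $e\ge2$ and let $k=k(n)\le n/2$. Consider programs, with division or with digits, that work for all large $p$ on matrices with at most $k$ non-unit invariant factors. The Smith form can be computed by such programs with $O(n)$ products and $O(n)$ registers if and only if $k=O(\sqrt n)$.
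\end{corollary}

\subsection{The conjecture about $p$-adic carries}

\citet{EGNS12} also tried to reduce the Smith form to ranks of ordinary digit matrices, and were stopped by carries. Let $U,V$ be $n\times n$ matrices with entries in $\{0,\dots,p-1\}$, invertible modulo $p$. Write the integer matrix $U\diag(I_r,0)V$ in base $p$ as $M_0+M_1p+\cdots$. For odd $p$ they conjectured that, over $\ZZ_p$,
\begin{equation}\label{eq:conj}
\rank M_1\le\sum_{\substack{1\le d\le p\\ d\text{ odd}}}\binom{r+d-1}{d}+\binom{r+p-2}{p-1}-2r,
\end{equation}
with equality for random $U,V$ and large $n$. Their conjecture for $p=2$ was treated by \citet{ENG14}, who left odd primes open.

Let $\mathcal C$ be the matrix over $\ZZ_p$ with entries $\lfloor x\cdot y/p\rfloor$, indexed by $x,y\in\{0,\dots,p-1\}^r$. Then $M_1$ is a submatrix of $\mathcal C$, possibly with repeated rows and columns. For random $U,V$ it contains all of $\mathcal C$ with probability tending to $1$ as $n\to\infty$.

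Let $\Ber_m$ denote the Bernoulli numbers. An odd prime $p$ is \emph{regular} if it divides none of the numerators of $\Ber_2,\Ber_4,\dots,\Ber_{p-3}$. Bernoulli numbers are known to appear in carry polynomials \citep{KMNN15}, and the case $r=1$ below is close to the evaluation of Maillet's determinant \citep{CO55}.

\begin{theorem}\label{thm:carry}
For an odd prime $p$ and $r\ge1$,
\[
\rank\mathcal C=\binom{r+p-1}{p}-r+\sum_{\substack{2\le d\le p-1\\ \Ber_{p-d}\not\equiv0\ (\mathrm{mod}\ p)}}\binom{r+d-1}{d}.
\]
Hence \eqref{eq:conj} always holds, and its right side equals $\rank\mathcal C$ if and only if $p$ is regular.
\end{theorem}

\begin{proof}
For an integer $a$ let $q(a)=(a-a^p)/p\bmod p$. Then $q(a+pb)=q(a)+b$ and $q(ab)=aq(b)+bq(a)$. Let $g(a)=\sum_{d=1}^{p-1}g_da^d$ be the polynomial over $\ZZ_p$ that agrees with $q$ on $\{0,\dots,p-1\}$. Note that $\sum_dg_d=g(1)=0$. For every integer $t$ we have $\lfloor t/p\rfloor=q(t)-g(t)$ in $\ZZ_p$. Taking $t=x\cdot y$ and expanding by the multinomial theorem,
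\[
\mathcal C_{x,y}=\sum_i\big(x_ig(y_i)+y_ig(x_i)\big)
-\sum_{\substack{|\alpha|=p\\ \alpha_i<p}}\frac{(p-1)!}{\alpha!}x^\alpha y^\alpha
-\sum_{d=1}^{p-1}g_d\sum_{|\alpha|=d}\frac{d!}{\alpha!}x^\alpha y^\alpha .
\]
Because $\sum_dg_d=0$, the terms involving only the index $i$ add up to
\[
-\sum_{d=2}^{p-1}g_d\,(x_i^d-x_i)(y_i^d-y_i).
\]
So $\mathcal C_{x,y}=\sum_fc_f\,f(x)f(y)$. Here $f$ ranges over the $x_i^d-x_i$ with $2\le d<p$, and the monomials of degree at most $p$ that involve at least two variables. These functions on $\ZZ_p^r$ are linearly independent, so the rank is the number of nonzero $c_f$. There are $\binom{r+p-1}{p}-r$ functions of degree $p$, all with $c_f\ne0$. For $2\le d<p$ there are $\binom{r+d-1}{d}$ of degree $d$, each with $c_f$ a nonzero multiple of $g_d$.

It remains to decide when $g_d=0$. For $0<a<p$ we have $q(p-a)=1-q(a)$, so $g(a)+g(-a)=a^{p-1}$. Thus $g_{p-1}=1/2$, and $g_d=0$ for all other even $d$. This matches $\Ber_1\not\equiv0$ and $\Ber_3=\Ber_5=\dots=0$.

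For odd $d$ with $3\le d\le p-2$, put $m=p-d$ and $P_m=\sum_{a=1}^{p-1}a^m$. Then
\[
g_d=-\sum_{a=1}^{p-1}g(a)a^{p-1-d}=-\frac{P_m-P_{m+p-1}}p .
\]
For $p\ge5$ and even $m$ not divisible by $p-1$, one has $P_m\equiv p\Ber_m\pmod{p^2}$, and Kummer's congruence $\Ber_{m+p-1}/(m+p-1)\equiv\Ber_m/m\pmod p$ \citep[Chapter~15]{IR90}. Hence $g_d=-\Ber_m/m$, which proves the formula. It equals the right side of \eqref{eq:conj} exactly when none of these $g_d$ vanishes.
\end{proof}

Equality first fails at $p=37$, which divides the numerator of $\Ber_{32}$. There the rank falls short by $\binom{r+4}{5}$.

\section{Conclusion}\label{sec:conclusion}

For algebraic black-box programs that do not depend on the size of the ring, we have found the optimal tradeoff between products and memory for a certified rank over large finite fields, and for the Smith form modulo $p^2$ with exact division. For every fixed $e\ge2$, with division or with arbitrary digits, Wiedemann's cost is attainable for large $p$ exactly when $O(\sqrt n)$ invariant factors are not units.

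When $S$ is much smaller than $k^2$, we do not know the exact tradeoff for programs with digits, or for $e\ge3$. It also remains open whether such lower bounds hold over a fixed small ring, or for black-box programs that use the ordinary digits $0,\dots,p-1$.

\begin{thebibliography}{99}\small
\bibitem[Abrahamson(1991)]{Abr91} K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem[Beame et~al.(2003)]{BSSV03} P. Beame, M. Saks, X. Sun and E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. \emph{J. ACM} 50, 2003.
\bibitem[Borodin and Cook(1982)]{BC82} A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM J. Comput.} 11, 1982.
\bibitem[B\"urgisser et~al.(1997)]{BCS97} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
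\bibitem[Carlitz and Olson(1955)]{CO55} L. Carlitz and F. R. Olson. Maillet's determinant. \emph{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem[Dumas et~al.(2001)]{DSV01} J.-G. Dumas, B. D. Saunders and G. Villard. On efficient sparse integer matrix Smith normal form computations. \emph{J. Symbolic Comput.} 32, 2001.
\bibitem[Eberly et~al.(2007)]{EGGSV07} W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. \emph{Proc. ISSAC}, 2007.
\bibitem[Eberly and Kaltofen(1997)]{EK97} W. Eberly and E. Kaltofen. On randomized Lanczos algorithms. \emph{Proc. ISSAC}, 1997.
\bibitem[Elsheikh et~al.(2012)]{EGNS12} M. Elsheikh, M. Giesbrecht, A. Novocin and B. D. Saunders. Fast computation of Smith forms of sparse matrices over local rings. \emph{Proc. ISSAC}, 2012. arXiv:1201.5365.
\bibitem[Elsheikh et~al.(2014)]{ENG14} M. Elsheikh, A. Novocin and M. Giesbrecht. Ranks of quotients, remainders and $p$-adic digits of matrices. arXiv:1401.6667, 2014.
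\bibitem[Gerstenhaber(1958)]{Ger58} M. Gerstenhaber. On nilalgebras and linear varieties of nilpotent matrices, I. \emph{Amer. J. Math.} 80, 1958.
\bibitem[Giesbrecht(2026)]{Gie26} M. Giesbrecht. Computing Smith forms modulo $p^2$ of sparse matrices faster than matrix multiplication. arXiv:2607.05800, 2026.
\bibitem[Ireland and Rosen(1990)]{IR90} K. Ireland and M. Rosen. \emph{A Classical Introduction to Modern Number Theory}, 2nd edition. Springer, 1990.
\bibitem[Kaji et~al.(2015)]{KMNN15} S. Kaji, T. Maeno, K. Nuida and Y. Numata. Polynomial expressions of carries in $p$-ary arithmetics. arXiv:1506.02742, 2015.
\bibitem[Kaltofen(1995)]{Kal95} E. Kaltofen. Analysis of Coppersmith's block Wiedemann algorithm for the parallel solution of sparse linear systems. \emph{Math. Comp.} 64, 1995.
\bibitem[Kaltofen and Saunders(1991)]{KS91} E. Kaltofen and B. D. Saunders. On Wiedemann's method of solving sparse linear systems. \emph{Proc. AAECC-9}, LNCS 539, 1991.
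\bibitem[Kelner(2026)]{Kel26} J. A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.
\bibitem[Marsden et~al.(2022)]{MSSV22} A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. \emph{Proc. COLT}, 2022.
\bibitem[Saad(1987)]{Saa87} Y. Saad. On the Lanczos method for solving symmetric linear systems with several right-hand sides. \emph{Math. Comp.} 48, 1987.
\bibitem[Saunders et~al.(2004)]{SSV04} B. D. Saunders, A. Storjohann and G. Villard. Matrix rank certification. \emph{Electron. J. Linear Algebra} 11, 2004.
\bibitem[Storjohann(2000)]{Sto00} A. Storjohann. \emph{Algorithms for Matrix Canonical Forms}. PhD thesis, ETH Z\"urich, 2000.
\bibitem[Wiedemann(1986)]{Wie86} D. Wiedemann. Solving sparse linear equations over finite fields. \emph{IEEE Trans. Inform. Theory} 32, 1986.
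\end{thebibliography}

\end{document}
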